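# A short proof of the equivalences between acyclic probabilistic finite automata and graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards and Ankinakatte (2013) characterized the acyclic probabilistic finite automata that coincide with directed or undirected graphical models, and the graphical models that arise in this way. Here their three theorems are obtained from one criterion: an automaton and a graph define the same model exactly when the state reached just before each variable records the values of that variable's earlier neighbours, and nothing else. Necessity is shown for both kinds of graph at once, by altering the uniform distribution at a single time point. No theory of Markov equivalence, decomposability or chain event graphs is needed.

**Key words:** acyclic probabilistic finite automata; Bayesian network; Markov network; model equivalence; staged tree

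## 1 Introduction

Ron et al. (1998) proposed *acyclic probabilistic finite automata* (APFA) as models for symbol strings. Edwards and Ankinakatte (2013, Section 10) compared them with conventional graphical models. Their Theorem 1 says which APFA are graphical models, and their Theorems 2 and 3 say which directed and which undirected graphical models are APFA. This note gives a short proof of all three.

The idea can be seen with three binary variables and the graph whose only edge is $1\to 3$. An automaton that lets $X_3$ depend on $X_1$ must still remember $X_1$ when it generates $X_2$. It can then let $X_2$ depend on $X_1$ too, which the graph forbids. So no APFA has the same model as this graph. The obstacle disappears when the edge $1\to2$ is added.

The original argument translates sets of paths into conditional independence statements, chooses maximal conditioning sets, builds an automaton by induction, and reaches undirected graphs through the Markov equivalence theorem for directed graphs without immoralities. Necessity is inferred there from the form of the independence statements. This leaves one to check that statements of different forms cannot define the same set of distributions.

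The closest later work concerns directed graphs and staged trees. Leonelli and Varando (2022) call a directed graph *simple* when it satisfies (5) below. They deduce from Theorem 3 of Smith and Anderson (2008) that this happens exactly when the stages of its staged tree coincide with the positions, which in the present language means that the stages form an APFA. Varando et al. (2021) find the smallest Bayesian network containing a given staged tree model.

The characterizations are thus not new, and neither is the labelling of states by parent values, which appears in these papers. Making most variables independent in order to refute an independence statement is also a familiar device (see, for example, Geiger and Pearl, 1993). The simplification comes from using distributions under which one variable has the same conditional law given its past as given all the other variables. Directed and undirected graphs can then be treated by the same few lines.

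Section 2 defines the models. Section 3 states the criterion and shows that it is sufficient, and Section 4 shows that it is necessary. The three theorems are read off in Section 5, and Section 6 contains some remarks.

## 2 Automata and Graphical Models

Let $X=(X_1,\dots,X_p)$ take values in $\mathbb X=\prod_i\mathbb X_i$, where each $\mathbb X_i$ is finite with at least two elements. We write $x_S$ for the subvector of $x$ indexed by $S$, and $x_{<i}$ for $(x_1,\dots,x_{i-1})$. A *model* is a set of distributions on $\mathbb X$, and two models are *equivalent* if they are the same set. Zero probabilities are allowed.

An APFA $\mathcal A$ has states at levels $0,\dots,p$, with a single root at level $0$ and a single sink at level $p$. From each state at level $i-1$ there is, for each symbol in $\mathbb X_i$, exactly one edge to level $i$. Every state can be reached from the root. As in Edwards and Ankinakatte (2013), an automaton drawn with edges missing stands for its completion; we return to this convention in Section 6.

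Let $I_i(x)$ be the level $i$ state on the path that spells $x$. It is determined by $I_{i-1}(x)$ and $x_i$. The model of $\mathcal A$ consists of the distributions

$$
P(x)=\prod_{i=1}^p \pi_i\big(x_i\mid I_{i-1}(x)\big), \tag{1}
$$

where $\pi_i(\cdot\mid v)$ is an arbitrary distribution on $\mathbb X_i$ for each state $v$ at level $i-1$.

Let $\mathcal G$ be a graph on $\{1,\dots,p\}$, either undirected or with every edge directed from the smaller node to the larger. In both cases $\mathrm{pa}(i)$ denotes the set of nodes $j<i$ joined to $i$. When $\mathcal G$ is directed, its model consists of the distributions

$$
P(x)=\prod_{i=1}^p \pi_i\big(x_i\mid x_{\mathrm{pa}(i)}\big), \tag{2}
$$

again with arbitrary conditional distributions $\pi_i$. In both (1) and (2), summing out the later variables shows that the $i$th factor is the conditional law of $X_i$ given $X_{<i}=x_{<i}$, whenever that event has positive probability.

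When $\mathcal G$ is undirected, its model consists of the distributions with the global Markov property: $X_B\perp\!\!\!\perp X_D\mid X_S$ for all disjoint $B,D,S$ such that $S$ separates $B$ from $D$. We need one textbook fact (Lauritzen, 1996, Proposition 3.8):

$$
\text{if $P$ is a product of non-negative functions of complete sets of nodes, then $P$ is globally Markov.} \tag{3}
$$

To see this, let $U$ be the set of nodes reachable from $B$ without entering $S$, and let $W$ be the set of remaining nodes outside $S$. Then $B\subseteq U$, $D\subseteq W$, and no edge joins $U$ to $W$. So $P(x)=f(x_{U\cup S})\,g(x_{W\cup S})$, which gives $X_U\perp\!\!\!\perp X_W\mid X_S$.

## 3 Matching States to Neighbours

Say that $\mathcal A$ *matches* $\mathcal G$ if, for $i=1,\dots,p$ and all $x,y\in\mathbb X$,

$$
I_{i-1}(x)=I_{i-1}(y)\iff x_{\mathrm{pa}(i)}=y_{\mathrm{pa}(i)}. \tag{4}
$$

**Assertion A.** *A graph is matched by some APFA if and only if*

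$$
\mathrm{pa}(i)\subseteq \mathrm{pa}(i-1)\cup\{i-1\}\qquad\text{for } i=2,\dots,p. \tag{5}
$$

Under (4), the vector $x_{\mathrm{pa}(i)}$ is determined by $I_{i-1}(x)$, hence by $I_{i-2}(x)$ and $x_{i-1}$, and hence by $x_{\mathrm{pa}(i-1)}$ and $x_{i-1}$. Since any one coordinate can be changed while the others are held fixed, (5) follows.

Conversely, take the possible values of $x_{\mathrm{pa}(i)}$ as the states at level $i-1$. Send the edge with symbol $x_i$ from $x_{\mathrm{pa}(i)}$ to $x_{\mathrm{pa}(i+1)}$, or to the sink if $i=p$. By (5) the target is well defined, and the resulting APFA satisfies (4). $\square$

**Assertion B.** *An APFA is equivalent to a graph, directed or undirected, if and only if it matches that graph.*

Suppose first that $\mathcal A$ matches $\mathcal G$. Then (1) and (2) describe the same distributions, which settles the directed case.

For undirected $\mathcal G$ we must show that (2) is equivalent to the global Markov property. Assertion A gives (5), and repeated use of (5) gives

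$$
j<i\le k\ \text{ and }\ j\in\mathrm{pa}(k)\quad\Longrightarrow\quad j\in\mathrm{pa}(i). \tag{6}
$$

By (6), any two members of $\mathrm{pa}(k)$ are joined. So each factor in (2) is a function of a complete set, and (2) implies the global Markov property by (3).

By (6) again, every edge between $\{1,\dots,i-1\}$ and $\{i,\dots,p\}$ has its smaller end in $\mathrm{pa}(i)$. So $\mathrm{pa}(i)$ separates $i$ from the other earlier nodes. A globally Markov $P$ therefore satisfies

$$
P(x_{\le i})=P(x_{<i})\,P(x_i\mid x_{\mathrm{pa}(i)}),
$$

with the last factor chosen to be any distribution when $P(x_{\mathrm{pa}(i)})=0$. Applying this for $i=p,\dots,1$ gives (2).

## 4 Test Distributions

For the other half of Assertion B, suppose that $\mathcal A$ and $\mathcal G$ are equivalent, and fix $i$, $x$ and $y$. Neither side of (4) involves the coordinates $i,\dots,p$, so we may assume that $x$ and $y$ agree on these.

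Choose two different strictly positive distributions $\mu$ and $\nu$ on $\mathbb X_i$. For a set $C\subseteq\mathbb X$ defined by a condition on the first $i-1$ coordinates, put

$$
P_C(z)=\frac{1}{\prod_{j\ne i}|\mathbb X_j|}\times
\begin{cases}\mu(z_i)&\text{if } z\in C,\\ \nu(z_i)&\text{if } z\notin C.\end{cases}
$$

This distribution is strictly positive, and it makes the variables other than $X_i$ independent and uniform. The conditional law of $X_i$ is $\mu$ on $C$ and $\nu$ off $C$, *whether we condition on the earlier variables or on all the other variables*. So if $x\in C$ and this law is the same at $y$ as at $x$, then $y\in C$. We use this observation twice.

Suppose that $x_{\mathrm{pa}(i)}=y_{\mathrm{pa}(i)}$, and take $C=\{z: I_{i-1}(z)=I_{i-1}(x)\}$. Then $P_C$ has the form (1), with every factor but the $i$th uniform, so it lies in the model of $\mathcal G$. If $\mathcal G$ is directed, the law of $X_i$ given the earlier variables depends only on the parents of $i$. If $\mathcal G$ is undirected, its law given all the other variables depends only on the neighbours of $i$, since these separate $i$ from the remaining nodes. In either case $x$ and $y$ agree on the nodes concerned. Hence $y\in C$, that is, $I_{i-1}(y)=I_{i-1}(x)$.

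Suppose that $I_{i-1}(x)=I_{i-1}(y)$, and for $j\in\mathrm{pa}(i)$ take $C=\{z:z_j=x_j\}$. Then $P_C$ has the form (2) and is a function of $(z_j,z_i)$ alone. So it lies in the model of $\mathcal G$, by (3) if $\mathcal G$ is undirected, and hence in the model of $\mathcal A$. The law of $X_i$ given the earlier variables therefore depends only on $I_{i-1}$. Hence $y\in C$, that is, $y_j=x_j$.

This proves (4), and with it Assertion B. $\square$

## 5 The Equivalence Theorems

Edwards and Ankinakatte say that $\mathcal A$ has *property Q* if for each $i=1,\dots,p-1$ there is a set $A(i)\subseteq\{1,\dots,i\}$ such that the paths to any level $i$ state are precisely those on which $x_{A(i)}$ takes one particular value. In our notation,

$$
I_i(x)=I_i(y)\iff x_{A(i)}=y_{A(i)}.
$$

This is (4) with $\mathrm{pa}(i+1)=A(i)$, the condition at the root being automatic. Any such sets define a directed graph and also an undirected graph. So property Q says that $\mathcal A$ matches some graph, of whichever kind we prefer. Assertion B now gives the first theorem below, and Assertions A and B together give the other two.

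**Theorem 1.** *For an APFA $\mathcal A$ the following are equivalent: (a) $\mathcal A$ has property Q; (b) $\mathcal A$ is equivalent to a directed graphical model that respects the variable order; (c) $\mathcal A$ is equivalent to an undirected graphical model.*

**Theorem 2.** *Let $\mathcal G$ be a directed graph that respects the variable order. Some APFA is equivalent to $\mathcal G$ if and only if $\mathrm{pa}(i)\subseteq\mathrm{pa}(i-1)\cup\{i-1\}$ for $i=2,\dots,p$.*

**Theorem 3.** *Let $\mathcal G$ be an undirected graph, and let $\mathrm{adj}(i)$ be the set of neighbours of $i$. Some APFA is equivalent to $\mathcal G$ if and only if*

$$
\mathrm{adj}(i)\cap\{1,\dots,i-1\}\subseteq\big(\mathrm{adj}(i-1)\cap\{1,\dots,i-2\}\big)\cup\{i-1\}\qquad\text{for } i=2,\dots,p.
$$

The source prints $\{i\}$ for the final $\{i-1\}$ in Theorems 2 and 3. This is a misprint: the argument preceding those statements uses $\{i-1\}$, and the printed condition would admit only the graph with no edges.

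## 6 Discussion

The proof does not depend on the details of how the models are defined. The test distributions are strictly positive, so the theorems remain true if every model is restricted to its strictly positive members. They also remain true if undirected models are defined by factorization over complete sets. Indeed, Section 3 shows that this definition agrees with ours under (5), and the arguments of Section 4 apply to it by (3).

The convention on missing edges is needed for Theorem 1: property Q must be checked on the completed automaton. The completion adds each missing edge and continues it by a new tree of states leading to the sink. For example, take the APFA of a first order Markov chain on three variables with values in $\{1,2\}$, and delete the edge with symbol $2$ from the state $X_1=2$. The remaining paths satisfy property Q, with $A(1)=\{1\}$ and $A(2)=\{2\}$. But the level 2 states of the completion correspond to $\{11,21\}$, $\{12\}$ and $\{22\}$, so the completion lacks property Q and is not a graphical model.

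Missing edges might instead be read as structural zeroes. An incomplete APFA then excludes the uniform distribution, which every graphical model contains. Under that reading Theorems 2 and 3 are unchanged, and condition (a) of Theorem 1 becomes "$\mathcal A$ is complete and has property Q".

Finally, (5) and (6) are equivalent, and a graph admits an ordering of its nodes satisfying (6) if and only if it is an interval graph (Olariu, 1991). So Theorem 3 also shows that an undirected graphical model is an APFA for some ordering of the variables exactly when its graph is an interval graph.
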